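\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pst}{P_{\mathrm{st}}}
\newcommand{\Qst}{Q_{\mathrm{st}}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\BPEXP}{\mathsf{BPEXP}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Swapping and the order of the phase transition]{The Swapping Algorithm and the order of the phase transition: counterexamples without disorder}
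\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J10. Secondary: 60K35, 82B20, 68Q17}

\begin{abstract}
A conjecture going back to Bhatnagar and Randall predicts that the Swapping Algorithm is slow if it has to cross a first order phase transition, and fast otherwise. We disprove the second prediction for translation invariant spin systems of finite range. We give a three-dimensional model with the free energy of independent spins on which, at low temperature, the spectral gap is exponentially small in the side length of the torus for every choice of intermediate temperatures. A four-dimensional model with the same kind of free energy cannot be sampled in polynomial time by any algorithm, at a fixed low temperature and on tori of polynomial aspect ratio, unless $\NEXP\subseteq\BPEXP$. Swapping with equidistant inverse temperatures is also slow on odd tori for a planar model whose only transition is a continuous one of Ising type. The first prediction fails if interactions of infinite range are allowed.
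\end{abstract}

\maketitle

\section{Introduction}

Local Markov chains for a Gibbs measure tend to become trapped at low temperature. A standard remedy is to let the temperature vary as well. Geyer's Swapping Algorithm \cite{Geyer}, also known as Parallel Tempering, runs one copy of the system at each of several temperatures and lets neighbouring copies exchange their states. Simulated Tempering \cite{MP} moves a single copy through the same temperatures. One would like to tell from the thermodynamics of a model whether these methods will work.

Madras and Zheng \cite{MZ} proved that swapping is rapidly mixing for the Curie--Weiss model. Bhatnagar and Randall \cite{BR1,BR2} proved that it is torpidly mixing for the three-state mean-field Potts model, and attributed the difference to the order of the two phase transitions. Read as a general principle, their conjecture consists of two implications.
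\begin{itemize}
\item[(R)] If no first order transition lies between infinite temperature and the target temperature, then swapping mixes in polynomial time.
\item[(T)] If there is such a transition, then it does not.
\end{itemize}
Ebbers and L\"owe \cite{EL} showed that (R) fails for the Random Energy Model. Ebbers, Kn\"opfel, L\"owe and Vermet \cite{EKLV} suggested that this could be an effect of the disorder, which smooths the free energy. They therefore turned to ordered models, and found the predicted dichotomy in the mean-field Blume--Emery--Griffiths model. General bounds on the spectral gap in terms of a partition into modes are given in \cite{WSH1,WSH2,LS}. Rudzis \cite{Rudzis} gives bounds in terms of the partition function, which can be exponentially small in the volume unless the interpolating measures are modified.

We show that (R) is false for ordered models in the most restrictive sense: finitely many spin values, finite energies, a translation invariant interaction of finite range, and periodic boundary conditions. In our first example, in dimension three, the free energy is $\log(e^\beta+q-1)$ and has no singularity of any order. Still, at low temperature no choice of intermediate temperatures makes swapping fast (Theorem \ref{thmA}). In dimension four the obstruction is not specific to swapping. There, a single fixed model with this free energy cannot be sampled in polynomial time by any method on elongated tori, unless nondeterministic exponential time collapses into randomized exponential time (Theorem \ref{thmB}).

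These two models have coexisting phases which the free energy does not register. One might hope to rescue (R) by asking that the order parameter be continuous too. Theorem \ref{thmC} rules this out: it gives a planar model with only a continuous transition of Ising type, for which swapping with the usual temperatures is slow on tori of odd side length. Finally, an elementary example shows that (T) fails for a chain with inverse square interactions (Theorem \ref{thmD}). We do not decide whether (T) holds for all finite range interactions on cubic tori.

Our first two models are built from Toom's error-correcting rule \cite{Toom}. It is well known that the space-time histories of a noisy cellular automaton are Gibbs states with a trivial free energy \cite{GKLM,LMS}, and that Toom's rule produces coexistence without symmetry \cite{BG}. G\'acs and Reif \cite{GR} used the rule to simulate any one-dimensional automaton reliably, and Mi\c{e}kisz and Taati \cite{MT} derived four-dimensional quasicrystals from their construction. These simulations start from a correctly encoded configuration, whereas a Gibbs measure on a torus sums over all configurations. The main new step in Theorem \ref{thmB} deals with this difference. We show that a variant of the G\'acs--Reif rule either dies out or performs a correct computation, from every initial state and in the presence of noise (Lemma \ref{agree}).

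Gottesman and Irani \cite{GI} proved $\NEXP$-hardness for ground states of a fixed translation invariant interaction. Crosson, Bacon and Brown \cite{CBB} used fault tolerance to obtain hardness at positive temperature when the instance is written into the couplings. Slow relaxation without a thermodynamic transition is known for local dynamics at a single temperature, on expander graphs \cite{HGL} and, as the temperature tends to zero, for plaquette models \cite{NM}. Competing domain walls, which drive Theorem \ref{thmC}, are a known obstacle for Glauber dynamics \cite{GiR}.

Section 2 recalls the algorithms, and Section 3 defines the models and states the results. These are proved in Sections 4 to 7. The appendices contain a criterion for torpid mixing, the form of Toom's estimate that we need, and the construction of a one-dimensional automaton.

\section{Simulated Tempering and Swapping}

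Let $\Scal$ be a finite set of spins, $\Lambda$ a set of $N$ sites, and $H$ a function on $\Omega=\Scal^\Lambda$. With the sign convention of \cite{EKLV}, the Gibbs measure and the free energy are
\[
\pi_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z_\beta},\qquad
\phi(\beta)=\lim\frac1N\log Z_\beta ,
\]
where all side lengths of $\Lambda$ tend to infinity. For $\Bcal\subseteq\Omega$ we write $Z_\beta(\Bcal)=\sum_{\sigma\in\Bcal}e^{\beta H(\sigma)}$. A first order transition is a jump of $\phi'$.

Let $P_\beta$ be the Metropolis chain for $\pi_\beta$ which holds with probability $1/2$ and otherwise proposes a uniformly chosen new spin at a uniformly chosen site. A \emph{ladder} is a sequence $0=\beta_0<\dots<\beta_M=\beta$, which may depend on $N$. We put $\pi_i=\pi_{\beta_i}$. The usual choice is $\beta_i=i\beta/M$ with $M$ proportional to $N$.

\subsection{Simulated Tempering}
This chain lives on $\Omega\times\{0,\dots,M\}$ and has the invariant measure $\pi_i(\sigma)/(M+1)$. The kernel $\Pst$ updates $\sigma$ by $P_{\beta_i}$. The kernel $\Qst$ proposes each neighbour of $i$ with probability $1/(2M+2)$ and accepts by the Metropolis rule. One step of the algorithm is $\Qst\Pst\Qst$.

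\subsection{Swapping}
This chain lives on $\Omega^{M+1}$ and has the invariant measure $\pi_0\otimes\dots\otimes\pi_M$. The kernel $P$ picks each $i\in\{0,\dots,M\}$ with probability $1/(2M+2)$ and updates the $i$-th component by $P_{\beta_i}$. The kernel $Q$ picks each $i\in\{1,\dots,M\}$ with probability $1/(2M)$, proposes to exchange the components $i-1$ and $i$, and accepts by the Metropolis rule. Both hold with the remaining probability. One step of the algorithm is $QPQ$.

Both algorithms are reversible with nonnegative spectrum. For a reversible kernel $K$ with Dirichlet form $\Ecal_K$ we put $\Gap(K)=\inf_f\Ecal_K(f,f)/\Var(f)$. Mixing is \emph{rapid} if the gap is at least an inverse polynomial in $N$, and \emph{torpid} otherwise.

\section{Results}

In our first two models the last coordinate $t$ of a site is called its \emph{time}. Every site $v$ has finitely many \emph{parents} at time $t-1$. The spin set $\Scal$ has $q$ elements, among them a symbol $0$ and a set $A\not\ni0$ of \emph{active} spins. A rule computes a value $G(\sigma)_v\in A\cup\{0\}$ from the spins of the parents, and
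\begin{equation}\label{ham}
H(\sigma)=\#\{v\in\Lambda:\ \sigma_v=G(\sigma)_v\}.
\end{equation}
Put $b_1=(0,0)$, $b_2=(1,0)$ and $b_3=(0,1)$.

\medskip
\noindent\textbf{Model A.} Let $\Lambda=\Z_L^2\times\Z_T$ with $T=L$, let $\Scal=\{0,\dots,q-1\}$ and $A=\{1\}$. The parents of $v=(x,t)$ are the three sites $(x+b_j,t-1)$. We set $G(\sigma)_v=1$ if at least two of them have spin $1$, and $G(\sigma)_v=0$ otherwise.

\begin{theorem}\label{thmA}
Model A has the free energy $\phi(\beta)=\log(e^\beta+q-1)$ for all $\beta\ge0$. If $q$ is large enough, there is $\beta^*<\infty$ such that for all large $L$, all $\beta\geq\beta^*$ and every ladder,
\[
\Gap(QPQ)\le e^{-L/50},\qquad \Gap(\Qst\Pst\Qst)\le (M+1)\,e^{-L/50}.
\]
\end{theorem}

\noindent\textbf{Model B.} Let $A$ be a finite alphabet and $g$ a partially defined map from $A^3$ to $A$. Let $\Scal=A\cup\{0\}$ and $\Lambda=\Z_L^2\times\Z_L\times\Z_T$ with $T\ge L$. The $81$ parents of $v=(x,z,t)$ form three \emph{layers} $z'=z-1,z,z+1$, and each layer consists of the three \emph{blocks}
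\[
\big(x+5b_j+\{-1,0,1\}^2\big)\times\{z'\}\times\{t-1\},\qquad j=1,2,3.
\]
A letter $a\in A$ is \emph{elected} in a layer if it fills at least two of these blocks completely. If letters $a_-,a_0,a_+$ are elected in the three layers and $g(a_-,a_0,a_+)$ is defined, then this value is $G(\sigma)_v$. In all other cases $G(\sigma)_v=0$.

Recall that $\NEXP$ and $\BPEXP$ are the classes of problems solvable in exponential time by nondeterministic and by bounded-error randomized algorithms. The assumption $\NEXP\not\subseteq\BPEXP$ is the exponential-time analogue of $\mathsf{NP}\not\subseteq\mathsf{BPP}$. It arises because the only input is the size of the torus.

\begin{theorem}\label{thmB}
Model B has the free energy $\phi(\beta)=\log(e^\beta+q-1)$ for all $\beta\ge0$. There are $A$, $g$ and constants $\beta^*,\kappa$ such that the following holds for every fixed $\beta\ge\beta^*$. Suppose that a randomized algorithm, given $L\le T\le L^\kappa$, produces in time polynomial in $N$ a configuration whose law is within total variation distance $1/4$ of $\pi_\beta$. Then $\NEXP\subseteq\BPEXP$.
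\end{theorem}

\noindent\textbf{Model C.} Let $\Lambda=\Z_L^2$, with spins $(s_x,r_x)\in\{\pm1\}\times\{1,2,3,4\}$ and
\[
H=-J\sum_x s_x(s_{x+e_1}+s_{x+e_2})-\sum_x V(s_xs_{x+e_1+e_2},r_x),
\]
where $V(+1,\cdot)=(0,1,1,1)$ and $V(-1,\cdot)=(0,0,2,2)$. The order parameter $m(\beta)$ is the expectation of $s_0$ in the infinite volume state with boundary condition $s_x=(-1)^{x_1+x_2}$.

\begin{theorem}\label{thmC}
Let $J$ be large enough.
\begin{enumerate}
\item[(a)] There is $\beta_c\in(0,1/4)$ such that $\phi$ is continuously differentiable everywhere and analytic away from $\beta_c$. The order parameter is continuous, and it is positive exactly for $\beta>\beta_c$.
\item[(b)] For every $\beta\ge1$ there is $c>0$ such that for all large odd $L$ and every ladder with some $\beta_i\in[1/4,1/2]$,
\[
\Gap(QPQ)\le e^{-cL},\qquad \Gap(\Qst\Pst\Qst)\le (M+1)\,e^{-cL}.
\]
\end{enumerate}
\end{theorem}

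Part (b) covers every equidistant ladder with $M\ge4\beta$.

\medskip
\noindent\textbf{Model D.} Let $\Lambda=\{1,\dots,N\}$, $\Scal=\{-1,0,1\}$ and
\[
H(\sigma)=\sum_{x<y}\frac{(2\sigma_x^2-1)(2\sigma_y^2-1)}{(y-x)^2}-D\sum_x\sigma_x^2 .
\]
This is a Blume--Emery--Griffiths chain with purely biquadratic coupling. Its interaction is summable but not of finite range.

\begin{theorem}\label{thmD}
If $D>0$ is small enough, Model D has a first order transition at $\beta_c=(\log2)/D$. For every $\beta>0$ there is $c>0$ such that every ladder satisfies
\[
\Gap(QPQ)\ge \frac{c}{(M+1)N^{2+4\beta}} .
\]
\end{theorem}

\section{Proof of Theorem \ref{thmA}}

\subsection{The idea}
For large $q$, Model A has at every temperature a phase in which active spins are rare. At low temperature there is a second phase of at least comparable weight, in which they are common. The two are separated by a cut that is bad at all temperatures simultaneously, and a swap does not change the number of copies on either side of it.

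The next two subsections apply to Models A and B alike. In Model A we regard the parents as one layer of three one-point blocks. Throughout, $L$ is large.

\subsection{Configurations as solutions of random equations}
Put $\zeta=e^\beta+q-1$. Let $(\xi_v)_{v\in\Lambda}$ be independent, where $\xi_v$ takes each value in $\Scal$ with probability $1/\zeta$ and an extra value $*$ with probability $(e^\beta-1)/\zeta$. Define $\Phi:\Omega\to\Omega$ by
\[
\Phi(\sigma)_v=\begin{cases}G(\sigma)_v&\text{if }\xi_v=*,\\ \xi_v&\text{otherwise,}\end{cases}
\]
and call the fixed points of $\Phi$ \emph{solutions}. A given $\sigma$ is a solution with probability $e^{\beta H(\sigma)}\zeta^{-N}$. Hence
\begin{equation}\label{count}
Z_\beta(\Bcal)=\zeta^N\,\E\big[\#\{\text{solutions in }\Bcal\}\big].
\end{equation}

Write $\sigma\preceq\sigma'$ if $\sigma_v\in\{0,\sigma'_v\}$ for all $v$. The maps $G$ and $\Phi$ preserve this order. A \emph{path} is a sequence of sites, each of which is a parent of the one before. It is \emph{active} if all its sites carry active spins. Let
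\[
\Ccal=\{\sigma:\ \sigma\text{ has an infinite active path}\}.
\]
As $\Lambda$ is finite, $\sigma\in\Ccal$ means that the active sites contain a directed cycle. This can be tested in polynomial time.

\begin{lemma}\label{solutions}
The following hold for every $\xi$.
\begin{enumerate}
\item[(a)] If $\sigma\preceq\Phi(\sigma)$, then the iterates of $\sigma$ increase to a solution.
\item[(b)] The number of solutions lies between $1$ and $q^{N/T}$.
\item[(c)] At most one solution lies outside $\Ccal$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from monotonicity and finiteness. It applies to $\sigma\equiv0$, and a solution is determined by its spins at one time. This gives (b).

For (c), let $\sigma\notin\Ccal$ and $\sigma'$ be solutions, and suppose that $\sigma_v\in A$ and $\sigma'_v\neq\sigma_v$. Then $\xi_v=*$ and $G(\sigma')_v\ne G(\sigma)_v\in A$. So some parent $u$ of $v$ has $\sigma_u\in A$ and $\sigma'_u\ne\sigma_u$. Repeating this gives an infinite active path in $\sigma$, which is impossible. Two solutions outside $\Ccal$ therefore have the same active spins. Since $G$ depends only on these, they coincide.
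\end{proof}

By \eqref{count} we obtain
\begin{equation}\label{basic}
\zeta^N\le Z_\beta\le q^{N/T}\zeta^N,\qquad Z_\beta(\Ccal^c)\le\zeta^N .
\end{equation}
This proves the formula for the free energy in Theorems \ref{thmA} and \ref{thmB}.

\subsection{The influence of errors}
Let $E\subseteq\Lambda$ be a random set of \emph{errors}, containing each site independently with probability at most $\epsilon$. For $Y\subseteq\Lambda$, let $\Gamma(Y)$ be the set of sites for which, in some layer, at least two blocks meet $Y$. Define an increasing sequence by
\[
X_0=\emptyset,\qquad X_j=E\cup\Gamma(X_{j-1}),
\]
and put
\[
k=\lfloor L/20\rfloor,\qquad X=X_k .
\]
Whether a site at time $t$ belongs to $X_j$ depends only on the errors at times in $(t-j,t]$. The following version of Toom's estimate is proved in Appendix \ref{appToom}.

\begin{lemma}\label{toom}
For every $\theta\in(0,1)$ there is $\epsilon>0$ such that $\P(v\in X_j\setminus X_{j-1})\le\theta^j$ for all $v$ and all $1\le j\le k+1$.
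\end{lemma}

Call a site \emph{exposed} if it has a parent in $X$. Call a time $t$ \emph{good} if $X_{k+1}$ and $X_k$ agree at time $t$, and every path of $k$ sites starting at time $t$ contains at most $k/32$ exposed sites. This depends only on the errors at times in $(t-2k,t]$. At a good time $t$ we have:
\begin{itemize}
\item[(G1)] If a site at time $t$ lies outside $X$, then it is not an error, and in each of its layers at least two blocks are disjoint from $X$.
\item[(G2)] No path of $k+1$ sites starting at time $t$ is contained in $X$.
\end{itemize}

\begin{lemma}\label{good}
There is an absolute constant $\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$ every time is good with probability at least $1-2L^3e^{-k}$.
\end{lemma}

\begin{proof}
Let $\theta\le1/4$ satisfy $2\cdot81^2\theta^{1/64}\le e^{-1}$, and take $\epsilon_0$ from Lemma \ref{toom}. The first requirement fails with probability at most $L^3\theta^{k+1}$.

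Suppose that a path $v_0,\dots,v_{k-1}$ starting at time $t$ has more than $k/32$ exposed sites. Let $i_1$ be the first exposed index. Given $i_h$, choose a parent $u_h\in X$ of $v_{i_h}$, define $j_h\le k$ by $u_h\in X_{j_h}\setminus X_{j_h-1}$, and let $i_{h+1}$ be the first exposed index that is at least $i_h+j_h$. Stop if there is none. The intervals $[i_h,i_h+j_h)$ cover all exposed indices, so $\sum_hj_h>k/32$.

For fixed data the events $\{u_h\in X_{j_h}\setminus X_{j_h-1}\}$ depend on the errors in the disjoint time intervals $[t-i_h-j_h,t-i_h)$. They are thus independent, and their intersection has probability at most $\theta^{k/64}\prod_h\theta^{j_h/2}$. The sum of this bound over all $j_h\geq 1$ is at most $\theta^{k/64}$. There are at most $L^381^k$ paths, $2^k$ index sets and $81^k$ choices of the $u_h$. So the second requirement fails with probability at most $L^3e^{-k}$.
\end{proof}

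An \emph{orbit} of Model B is a map $a:\Z_L\times\Z_T\to A$ satisfying
\begin{equation}\label{orbit}
a(z,t)=g\big(a(z-1,t-1),a(z,t-1),a(z+1,t-1)\big)
\end{equation}
everywhere. We regard it as a configuration that does not depend on $x$. In Model A the only orbit is the constant $1$.

\begin{lemma}\label{exist}
Let $E=\{v:\xi_v\ne*\}$. If all times are good, then $\Ccal$ contains at least as many solutions as there are orbits.
\end{lemma}

\begin{proof}
Given an orbit $a$, let $\sigma^0$ equal $a$ outside $X$ and $0$ on $X$. By (G1), $\Phi(\sigma^0)=a$ outside $X$, so $\sigma^0\preceq\Phi(\sigma^0)$. Lemma \ref{solutions}(a) gives a solution $\sigma$ which equals $a$ outside $X$.

By (G2) some site lies outside $X$. By (G1) every such site has a parent outside $X$ in each of its layers. Thus $\sigma\in\Ccal$. In Model B it also follows that no plane $\Z_L^2\times\{(z,t)\}$ is contained in $X$, so that $\sigma$ determines $a$.
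\end{proof}

\subsection{A cut that is bad at all temperatures}
Consider Model A with $q\ge\max(9,1/\epsilon_0)$. Let
\[
\Bcal=\{\sigma:\ \sigma\text{ has an active path of }k+1\text{ sites}\}\supseteq\Ccal,\qquad \eta=4L^4e^{-k}.
\]
Let $\partial\Bcal$ consist of those $\sigma\in\Bcal$ that can leave $\Bcal$ by a change of one spin. An infinite path visits a given site at most once in $T$ consecutive steps, and $T-1\ge k+1$. Hence $\partial\Bcal\subseteq\Bcal\setminus\Ccal$.

Let $\beta\ge0$ be arbitrary and take $E=\{v:\xi_v=1\}$. A site is an error with probability $1/\zeta\le1/q$. By Lemma \ref{good}, all times are good with probability at least $1-\eta/2$. On this event we make two observations.

First, $E\cup\Gamma(X)=X$. So the iterates of $\sigma\equiv0$ have all their active sites in $X$, and by (G2) their limit is a solution outside $\Bcal$.

Second, every solution in $\Bcal$ lies in $\Ccal$. Indeed, by (G2) it has an active site $v\notin X$. Then $\xi_v=*$, so two parents of $v$ are active. By (G1) two parents lie outside $X$. Hence $v$ has an active parent outside $X$, and we can continue forever.

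Together with \eqref{count} and Lemma \ref{solutions}(c), this gives
\[
Z_\beta(\Bcal^c)\ge\tfrac12\zeta^N,\qquad Z_\beta(\Bcal\setminus\Ccal)\le\tfrac\eta2\zeta^N,
\]
and therefore
\begin{equation}\label{cutA}
\pi_\beta(\partial\Bcal)\le\eta\,\pi_\beta(\Bcal^c)\qquad\text{for all }\beta\ge0 .
\end{equation}

Since $\pi_0$ is uniform, $\pi_0(\Bcal)\le L^3(3/q)^k\le\eta$. Choose $\beta^*$ so that $q/\zeta\le\epsilon_0$ for $\beta\ge\beta^*$. For these $\beta$, Lemmas \ref{good} and \ref{exist} give $Z_\beta(\Bcal)\ge\frac12\zeta^N$, while $Z_\beta(\Bcal^c)\le\zeta^N$ by \eqref{basic}. Thus $\pi_\beta(\Bcal)\ge1/3$. Lemma \ref{criterion} with $i_0=0$ now proves Theorem \ref{thmA}. \qed

\begin{remark}
The slow mixing is not due to an unnatural initial state. If Simulated Tempering starts from $\pi_0$ at level $0$, its law is at all times at most $M+1$ times the invariant measure. By \eqref{cutA} it visits $\Bcal$ within $n$ steps with probability at most $(n+1)(M+1)\eta$.

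The proof also applies to the product of Model A with any other model on $\Z_L^3$. Taking this product adds an analytic function to the free energy. So no condition on the singularities of $\phi$ that some three-dimensional model satisfies can guarantee rapid mixing at low temperature.
\end{remark}

\section{Proof of Theorem \ref{thmB}}

\subsection{The idea}
We choose $g$ so that orbits exist precisely when $L$ encodes a positive instance of a hard problem. If they exist, Lemma \ref{exist} makes $\Ccal$ likely. The difficulty is the converse. A mixture of inconsistent computations might sustain itself with the help of the errors, and we have to exclude this. This is why we vote with blocks instead of single sites. G\'acs \cite{Gthick} combined Toom's rule with a similar thickening to obtain consensus on a torus without noise.

Fix a set $\Lcal$ of positive integers which is $\NEXP$-complete in binary notation. By padding we may assume that $n\in\Lcal$ can be verified nondeterministically in time polynomial in $n$. The next lemma is proved in Appendix \ref{appCA}.

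\begin{lemma}\label{automaton}
There are $A$, $g$ and integers $\alpha,b\ge1$ with the following property. For large $n$, let $L$ be the $n^\alpha$-th prime and $\tau=2L(L+1)^b$, and let $g$ act on $A^{\Z_L}$ as in \eqref{orbit}.
\begin{enumerate}
\item[(a)] If $n\in\Lcal$, then at least $2^L$ configurations return to themselves after $\tau$ steps.
\item[(b)] If $n\notin\Lcal$, then no configuration can be iterated $3\tau$ times.
\end{enumerate}
\end{lemma}

We use this $g$, these $L$, and $T=5\tau L^4$. Then $T\le L^\kappa$ with $\kappa=b+6$, and $N$ is polynomial in $n$. Let $E=\{v:\xi_v\ne*\}$, and choose $\beta^*$ so that $q/\zeta\le\epsilon_0$ for $\beta\ge\beta^*$.

\subsection{Surviving computations are correct}
Given a solution $\sigma$, call a site \emph{sound} if it is active and lies outside $X$. Let $v$ be sound at a good time. By (G1), $\xi_v=*$, so $\sigma_v=g(a_-,a_0,a_+)$ for the letters elected in its three layers. In each layer two blocks are filled with the elected letter and two blocks avoid $X$. Therefore:
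\begin{itemize}
\item[(S)] In each layer of $v$, some block consists of sound sites carrying the elected letter.
\end{itemize}

\begin{lemma}\label{agree}
Suppose that all times in $[t-2L,t]$ are good. Then, for every solution and every $z$, all sound sites of the plane $\Z_L^2\times\{(z,t)\}$ carry the same spin.
\end{lemma}

\begin{proof}
A \emph{conflict} is a pair of sound sites in a common plane with different spins. Its \emph{width} is their distance in the maximum metric of $\Z_L^2$, a number between $1$ and $L/2$.

Let $(v,v')$ be a conflict at a good time. In some layer the letters elected for $v$ and for $v'$ differ. By (S), a parent of $v$ and a parent of $v'$ in that layer form a new conflict. The $x$-offsets of parents lie in $[-1,6]^2$, so the width grows by at most $7$.

If neither $v$ nor $v'$ is exposed, we can do better. Two subsets of $\{1,2,3\}$ of size two intersect. So for some $j$, the $j$-th blocks of $v$ and of $v'$ in that layer are both filled with their elected letters. All sites of these two blocks are sound, and their centres differ by the same vector as $v$ and $v'$. Move one centre one step towards the other in each coordinate in which they differ. This gives a conflict whose width is smaller by $1$.

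Now start from a conflict at time $t$ and make $30k\le2L$ such steps, using the second kind whenever possible. The two sites trace out two paths. As all times involved are good, at most $k/16$ of any $k$ consecutive steps start from a pair with an exposed site. Over these $k$ steps the width changes by at most $\frac{7}{16}k-\frac{15}{16}k=-\frac k2$. The final width is therefore at most $L/2-15k<0$, a contradiction.
\end{proof}

\begin{lemma}\label{die}
Let $n\notin\Lcal$. If all times in some interval $(t_1-4\tau,t_1]$ are good, then no solution lies in $\Ccal$.
\end{lemma}

\begin{proof}
Fix a solution. Since $\tau\ge4L$, Lemma \ref{agree} applies at all times in $[t_1-k-L-3\tau,t_1]$. For these times let $a(z,t)$ be the common spin of the sound sites in the plane $(z,t)$, if there are any. By (S), whenever $a(z,t)$ is defined and $t-1$ lies in the same range, the three values on the right of \eqref{orbit} are defined and \eqref{orbit} holds.

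Suppose there is a sound site at a time $t\in[t_1-k,t_1]$. Then $a$ is defined on the whole ring at all times in $[t-L-3\tau,t-L]$, which contradicts Lemma \ref{automaton}(b). So all active sites at times in $[t_1-k,t_1]$ lie in $X$. By (G2), no active path of $k+1$ sites starts at time $t_1$. But every infinite path passes through time $t_1$.
\end{proof}

\subsection{The reduction}
Let $n\in\Lcal$. Since $\tau$ divides $T$, there are at least $2^L$ orbits. All times are good with probability at least $1-2TL^3e^{-k}\ge1/2$. By \eqref{count} and Lemma \ref{exist}, $Z_\beta(\Ccal)\ge2^{L-1}\zeta^N$, and \eqref{basic} gives
\[
\pi_\beta(\Ccal)\ge1-2^{1-L}.
\]

Let $n\notin\Lcal$. Divide $\Z_T$ into $L^4$ intervals of length $5\tau$. The event that the last $4\tau$ times of an interval are good depends only on the errors in that interval, and has probability at least $1-8\tau L^3e^{-k}\ge1/2$. By independence and Lemma \ref{die}, a solution in $\Ccal$ exists with probability at most $2^{-L^4}$. There are never more than $q^{L^3}$ solutions. By \eqref{count} and \eqref{basic},
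\[
\pi_\beta(\Ccal)\le q^{L^3}2^{-L^4}\le2^{-L}.
\]

Given $n$, compute $L$ and $T$, run the sampler, and accept if its output lies in $\Ccal$. For large $n$ this decides $\Lcal$ with error probability at most $1/3$. The running time is polynomial in $n$, that is, exponential in the length of $n$. Hence $\NEXP\subseteq\BPEXP$. \qed

\section{Proof of Theorem \ref{thmC}}

On an odd torus an antiferromagnet must contain a domain wall, which runs along one of the two diagonal directions. We have chosen $V$ so that the preferred direction changes deep inside the ordered phase. The bulk does not notice this, but the wall has to overcome a barrier in order to turn.

\subsection{The phase transition}
Summing over the variables $r_x$ gives a diagonal with unequal spins the relative weight
\[
\lambda=\lambda(\beta)=\frac{2+2e^{-2\beta}}{1+3e^{-\beta}} .
\]
Elementary calculus shows that $\lambda(0)=1$, that $\lambda$ decreases on $[0,1/4]$, that $0.96\le\lambda\le2$ everywhere, and that
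\begin{equation}\label{lambda}
\lambda\le0.98\ \text{ on }[1/4,1/2],\qquad \lambda\ge1.07\ \text{ on }[1,\infty).
\end{equation}
On $\Z^2$, the substitution $s_x\mapsto(-1)^{x_1+x_2}s_x$ yields the Ising model on the triangular lattice with couplings $K_1=K_2=\beta J$ and $K_3=-\frac12\log\lambda$. We use its exact solution \cite{Hout,Potts}, see also \cite[Ch.~11]{Baxter}. Put $S_i=\sinh2K_i$ and $C_i=\cosh2K_i$. Up to an analytic term, $\phi$ is one half of the average over $(\theta_1,\theta_2)\in[0,2\pi]^2$ of
\[
\log\big(C_1C_2C_3+S_1S_2S_3-S_1\cos\theta_1-S_2\cos\theta_2-S_3\cos(\theta_1+\theta_2)\big).
\]
For nonnegative couplings this average is continuously differentiable, and it is analytic off the critical surface $S_1S_2+S_2S_3+S_3S_1=1$. The spontaneous magnetization is then continuous in the couplings, and positive exactly when $S_1S_2+S_2S_3+S_3S_1>1$.

On $[0,1/4]$ all three couplings increase from zero, so for large $J$ the critical surface is crossed exactly once. For $\beta\ge1/4$ the argument of the logarithm is at least $\frac12C_1^2-2C_1-1>0$, so $\phi$ is analytic. In this range the bound \eqref{peierls} below makes the low temperature expansion converge uniformly (see \cite[Ch.~5]{FV}), so $m$ is continuous and positive. This proves (a).

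\subsection{Domain walls}
Let $L$ be odd and fix $\beta\geq1$. We work at an inverse temperature $\beta'\in[1/4,\beta]$, with $\lambda=\lambda(\beta')$ and $u=e^{-2\beta'J}$. We choose a small $\delta>0$ first, and then $J$ large in terms of $\delta$.

Mark the horizontal and vertical edges whose spins $s$ are equal, and the diagonals whose spins differ. Every triangle has zero or two marked edges. Hence the dual edges form a family $\omega$ of disjoint loops on the hexagonal lattice. An oriented loop $\gamma$ is described by a starting square and a word in the letters $\rightarrow,\uparrow,\leftarrow,\downarrow$, which lists its steps from square to square. Its length $|\gamma|$ is the length of this word. Its weight is $w(\gamma)=u^{|\gamma|}\lambda^{d}$, where $d\le|\gamma|$ is the number of diagonals it crosses. The probability of $s$ is proportional to the product of the weights of its loops. For every triangle $p$,
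\begin{equation}\label{peierls}
\sum_{\gamma\ni p,\ |\gamma|=n}w(\gamma)\le(8u)^n .
\end{equation}
Between two consecutive letters from $\{\rightarrow,\uparrow\}$ a diagonal is crossed exactly if the letters are equal. Between two consecutive letters from $\{\rightarrow,\downarrow\}$ a diagonal is always crossed.

The non-contractible loops of $\omega$ are disjoint, so they share a winding vector $\pm(n_1,n_2)$. Every row and every column contains an odd number of marked edges. So such loops exist, $n_1$ and $n_2$ are odd, and each of these loops has length at least $2L$. Conversely, every family with these parities comes from exactly two configurations $s$. Our cut is
\[
\Bcal=\{n_1n_2<0\}.
\]

Let $\Xi$ be the total weight of all families of disjoint loops, without any parity condition. The families containing given loops weigh at most $\Xi$ times the weight of those loops. In the other direction, let $\gamma$ be non-contractible with $|\gamma|=2L$. We claim that the families whose only non-contractible loop is $\gamma$ weigh at least
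\begin{equation}\label{insert}
\tfrac12(1-9u)^{4L}\,w(\gamma)\,\Xi\ \ge\ \tfrac12e^{-\delta L}\,w(\gamma)\,\Xi .
\end{equation}
Indeed, $\gamma$ visits at most $4L$ triangles. By \eqref{peierls}, forbidding these one after the other reduces the total weight each time by a fraction at most $\sum_{n\geq 1}(8u)^n\le9u$. Of the remaining weight, a fraction at most $2L^2\sum_{n\ge L}(8u)^n\le1/2$ comes from families with a non-contractible loop.

From now on we measure the weight of sets of families in units of $u^{2L}\Xi$. We write $f\lesssim f'$ if $f\le e^{\psi(\delta)L}f'$ for large $L$, uniformly in $\beta'$, with some $\psi(\delta)$ that tends to $0$ with $\delta$. We write $f\approx f'$ if this holds in both directions.

Call $\omega$ \emph{regular} if one of its loops is shorter than $(2+\delta)L$ and all others are shorter than $\delta L$. Then it has a single non-contractible loop, the \emph{wall}, which we orient so that its winding vector is $(1,\pm1)$. An irregular $\omega$ contains one or two loops of total length at least $(2+\delta)L$. So the irregular families weigh at most
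\begin{equation}\label{irregular}
u^{-2L}\sum_{n\ge(2+\delta)L}4L^4n(8u)^n\le1 .
\end{equation}

\begin{lemma}\label{walls}
Let $W_+$ and $W_-$ be the weights of the families that come from $\Bcal^c$ and from $\Bcal$. Then $W_+\approx(1+\lambda)^{2L}$ and $W_-\approx(2\lambda)^{2L}$.
\end{lemma}

\begin{proof}
Consider the words with $L$ letters $\rightarrow$ and $L$ letters $\uparrow$ that start with $\rightarrow$ and have $j$ runs of each letter. There are $\binom{L-1}{j-1}^2$ of them. For $j\ge2$ and a fixed starting square they describe distinct simple loops, each crossing $2L-2j$ diagonals. By Cauchy--Schwarz,
\[
\sum_{j=1}^L\binom{L-1}{j-1}^2\lambda^{2L-2j}\ge\frac1L(1+\lambda)^{2L-2},
\]
and the term $j=1$ is negligible. With \eqref{insert} this gives the lower bound on $W_+$. With $\downarrow$ in place of $\uparrow$, every such loop crosses $2L$ diagonals, which gives the lower bound on $W_-$.

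For the upper bounds we may restrict to regular families, by \eqref{irregular}. A wall with winding vector $(1,1)$ has fewer than $\delta L$ letters outside $\{\rightarrow,\uparrow\}$. The number of ways to choose its start, its length, and the positions and values of these exceptional letters is $\lesssim1$. Now sum over the other letters. Each contributes a factor $1+\lambda$ if its predecessor is not exceptional, and the remaining $O(\delta L)$ positions contribute bounded factors. For the winding vector $(1,-1)$ the factor is $2\lambda$ instead.
\end{proof}

\subsection{The bad cut}

\begin{lemma}\label{turn}
The families that come from $\partial\Bcal$ have weight $\lesssim\max(1,\lambda)^{2L}$.
\end{lemma}

\begin{proof}
Let $\omega$ come from $\partial\Bcal$, and let $\omega'$ be the family after a spin flip that leaves $\Bcal$. Their weights differ by a factor at most $4u^{-4}$, and each $\omega'$ arises from at most $L^2$ families $\omega$. By \eqref{irregular}, the cases in which $\omega$ or $\omega'$ is irregular contribute $\lesssim1$.

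Let both be regular, with walls $\gamma$ and $\gamma'$. These have winding vectors $(1,-1)$ and $(1,1)$. The two families differ only on the hexagon around the flipped spin. Outside this hexagon, $\gamma$ consists of at most three arcs, and each arc is contained in a loop of $\omega'$. If that loop is not $\gamma'$, the arc has fewer than $\delta L$ letters.

Suppose that the arc lies on $\gamma'$. Read along $\gamma$, all but $\delta L$ of its letters are in $\{\rightarrow,\downarrow\}$. Read along $\gamma'$, all but $\delta L$ are in $\{\rightarrow,\uparrow\}$. If the two orientations agree, all but $2\delta L$ letters are therefore $\rightarrow$. If they are opposite, all but $2\delta L$ letters are $\downarrow$ when read along $\gamma$.

So the word of $\gamma$, started at the hexagon, differs in at most $6\delta L+6$ places from a word with at most three runs. The number of such loops is $\lesssim1$, and each has $w(\gamma)\le u^{2L}\max(1,\lambda)^{(2+\delta)L}$.
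\end{proof}

We have $\max(1,\lambda)\le\frac23(1+\lambda)$. Lemmas \ref{walls} and \ref{turn} and \eqref{lambda} therefore give
\begin{align*}
\pi_{\beta'}(\partial\Bcal)&\lesssim(2/3)^{2L}\,\pi_{\beta'}(\Bcal^c)&&\text{for }\beta'\in[1/4,\beta],\\
\pi_{\beta'}(\Bcal)&\lesssim0.99^{2L}&&\text{for }\beta'\in[1/4,1/2],\\
\pi_{\beta}(\Bcal^c)&\lesssim0.97^{2L}.
\end{align*}
For small $\delta$, Lemma \ref{criterion} applies with $\eta=e^{-L/100}$ and any index $i_0$ with $\beta_{i_0}\in[1/4,1/2]$. This proves (b). \qed

\section{Proof of Theorem \ref{thmD}}

Following Griffiths \cite{Grif}, put $s_x=2\sigma_x^2-1$ and sum over the signs of the nonzero spins. This gives $\phi(\beta)=h+p(\beta,h)$ with $h=\frac12(\log2-\beta D)$. Here $p(\beta,h)$ is the pressure of the Ising chain with couplings $\beta(y-x)^{-2}$ and field $h$. It is jointly convex, and even in $h$. Fr\"ohlich and Spencer \cite{FS} proved that this chain has a positive spontaneous magnetization at all large $\beta$. So for small $D$ there is $m>0$ with $p(\beta_c,h)\ge p(\beta_c,0)+m|h|$. For small $r>0$ it follows that
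\[
\phi(\beta_c+r)+\phi(\beta_c-r)-2\phi(\beta_c)\ge2p(\beta_c,Dr/2)-2p(\beta_c,0)\ge mDr .
\]
Hence $\phi'$ jumps at $\beta_c$.

To bound the gap of $P_{\beta'}$ for $\beta'\le\beta$, we use canonical paths with the encoding of Jerrum and Sinclair \cite{JS}. Join $\sigma$ to $\sigma'$ by correcting the spins from left to right. A transition on this path starts from some $\rho=(\sigma'_1,\dots,\sigma'_i,\sigma_{i+1},\dots,\sigma_N)$. Together with $\bar\rho=(\sigma_1,\dots,\sigma_i,\sigma'_{i+1},\dots,\sigma'_N)$ it determines $(\sigma,\sigma')$, and
\[
|H(\sigma)+H(\sigma')-H(\rho)-H(\bar\rho)|\le4\sum_{x\le i<y}(y-x)^{-2}\le4(1+\log N).
\]
So the pairs that use this transition have total mass at most $(eN)^{4\beta}\pi_{\beta'}(\rho)$. Each transition has probability at least a constant times $1/N$, and each path has at most $N$ steps. The Poincar\'e inequality \cite[Prop.~1$'$]{DS} gives $\Gap(P_{\beta'})\ge c'N^{-2-4\beta}$ with $c'=c'(\beta,D)>0$. Finally, $Q$ is a self-adjoint contraction and $P$ is a product chain, so
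\[
\Gap(QPQ)\ge\Gap(P)=\frac{1}{2(M+1)}\min_i\Gap(P_{\beta_i}).
\]
This proves the theorem. \qed

\appendix

\section{A criterion for torpid mixing}

The following lemma is in the spirit of \cite{BR2,WSH2}. It needs no assumption on the spacing of the ladder. As before, $\partial\Bcal$ is the set of $\sigma\in\Bcal$ that can leave $\Bcal$ by a change of one spin.

\begin{lemma}\label{criterion}
Let $\Bcal\subseteq\Omega$, $p_i=\pi_i(\Bcal)$, $0<\eta\le1/9$ and $i_0<M$. Suppose that $p_{i_0}\le\eta$, that $p_M\ge1/3$, and that $\pi_i(\partial\Bcal)\le\eta(1-p_i)$ for all $i>i_0$. Then
\[
\Gap(QPQ)\le15\sqrt\eta,\qquad\Gap(\Qst\Pst\Qst)\le54(M+1)\eta .
\]
\end{lemma}

\begin{proof}
Applying Cauchy--Schwarz to the three increments of a stationary step gives $\Ecal_{QPQ}\le3\Ecal_P+6\Ecal_Q$, and likewise for tempering. For $j>i_0$, let $f_j$ be the number of components $i\ge j$ that lie in $\Bcal$. Only the swap of $j-1$ and $j$ can change it. By reversibility,
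\begin{gather*}
\Var(f_j)=\sum_{i\ge j}p_i(1-p_i),\\
\Ecal_P(f_j,f_j)\le\frac\eta2\max_{i\ge j}(1-p_i),\qquad \Ecal_Q(f_j,f_j)\le p_{j-1}(1-p_j).
\end{gather*}
If $p_i\in[\sqrt\eta,1/2]$ for some $i>i_0$, take $j=i_0+1$. Then $\Var(f_j)\ge\sqrt\eta/2$ and $\Ecal_{QPQ}(f_j,f_j)\le\frac{15}2\eta$.

Otherwise $p_M>1/2$. Take the least $j>i_0$ such that $p_i>1/2$ for all $i\ge j$. Then $p_{j-1}\le\sqrt\eta$ and $\Var(f_j)\ge\frac12\max_{i\ge j}(1-p_i)$. In both cases the first bound follows.

For tempering, use the indicator of $\{(\sigma,i):\sigma\in\Bcal,\ i>i_0\}$. Its variance is at least $1/(6M+6)$, and both of its Dirichlet forms are at most $\eta$.
\end{proof}

\section{Toom's estimate}\label{appToom}

We prove Lemma \ref{toom} by the method of Toom \cite{Toom}, in the form given by Berman and Simon \cite{BS} and G\'acs \cite{Gacs}. An additional pole, with index $0$, keeps track of the depth.

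Let $v\in X_j\setminus X_{j-1}$. Let $Y$ consist of the sites $u\in X_{j-i}$ that are reached from $v$ by a path of $i$ steps, for $0\le i<j$. Call such a site \emph{critical} if $u\notin X_{j-i-1}$. The site $v$ is critical. A critical site with $i<j-1$ is not an error and has a critical parent. Moreover $Y\setminus E\subseteq\Gamma(Y)$.

Since $7k<L$, we can lift the $x$-coordinates of all these sites to $\Z^2$. Put
\[
\ell_0=0,\quad\ell_1=-x_1,\quad\ell_2=-x_2,\quad\ell_3=x_1+x_2,
\]
so that $\sum_i\ell_i=0$. Let $(c_0,\dots,c_3)$ be $(0,0,0,1)$ in Model A and $(0,-1,-1,3)$ in Model B, so that $\sum_ic_i=1$. For each $i$, at least two of the three blocks in any layer of a site $u$ lie in $\{\ell_i\ge\ell_i(u)+c_i\}$. So every $u\in Y\setminus E$ has parents $f_0(u),\dots,f_3(u)\in Y$ with
\[
\ell_i(f_i(u))\ge\ell_i(u)+c_i .
\]
We choose $f_0(u)$ critical whenever $u$ is. Call the pairs $\{u,f_i(u)\}$ \emph{arrows} and the pairs $\{f_i(u),f_{i'}(u)\}$ \emph{forks}. If each of $y_0,\dots,y_3$ is an end of a given fork, then
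\begin{equation}\label{fork}
\sum_i\ell_i(y_i)=\sum_i\big(\ell_i(y_i)-\ell_i(y_0)\big)\ge-28 .
\end{equation}

Two sites of $Y$ at time $t$ belong to the same \emph{cluster} if they are joined by arrows through sites at times at most $t$. The \emph{past} of the cluster is the set of all sites joined to it in this way. Distinct clusters at the same time have disjoint pasts, and an error forms a cluster by itself. Below, \emph{connected} refers to the graph on $\Lambda$ in which every site is joined to its parents and these are joined to each other. Its degree is at most an absolute constant $\Delta$.

\medskip
\noindent\emph{Claim.} For every cluster $K$ and all \emph{poles} $u_0,\dots,u_3\in K$, there are a connected subset $C$ of the past of $K$ and integers $e\ge1$ and $\rho\ge0$, such that $C$ contains the poles and all iterates of $u_0$ under $f_0$, and
\[
|C\cap E|\ge e,\qquad|C|\le4\rho+e,\qquad\sum_i\ell_i(u_i)+\rho\le28(e-1).
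\]

We use induction on the time of $K$. If $K$ is an error, take $C=K$, $e=1$ and $\rho=0$. Otherwise put $w_i=f_i(u_i)$, and consider the clusters at the preceding time that are hit by arrows from $K$. Forks join them into a connected graph. Indeed, a chain of arrows in the past of $K$ can pass from the past of one of them to that of another only through a site of $K$. In this graph choose a minimal subtree containing the clusters of $w_0,\dots,w_3$. Say it has $h$ clusters and $h-1$ forks.

For a cluster $K'$ of the tree, let its $i$-th pole $u_i(K')$ be $w_i$ if $w_i\in K'$. Otherwise let it be the end in $K'$ of the first fork on the way to $w_i$. For each $i$, every fork of the tree supplies exactly one pole in this manner. By \eqref{fork},
\[
\sum_{K'}\sum_i\ell_i(u_i(K'))\ge\sum_i\ell_i(w_i)-28(h-1)\ge\sum_i\ell_i(u_i)+1-28(h-1).
\]
Apply the induction hypothesis to each $K'$, and set
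\[
C=\{u_0,\dots,u_3\}\cup\bigcup_{K'}C(K'),\quad e=\sum_{K'}e(K'),\quad\rho=1+\sum_{K'}\rho(K').
\]
By minimality, every fork of the tree has some $w_i$ on either side. So both of its ends are poles, and $C$ is connected. The sets $C(K')$ are disjoint, which gives the first inequality, and the second is clear. The left side of the third is at most $28(e-h)+28(h-1)$. This proves the claim.

\medskip
Take all four poles equal to $v$. Then $\rho\le28e$, so $|C|\le113\,|C\cap E|$. The iterates of $v$ under $f_0$ are $j$ critical sites, so $|C|\ge j$. There are at most $\Delta^{2s}$ connected sets of size $s$ containing $v$. Each has at least $s/113$ errors with probability at most $2^s\epsilon^{s/113}$. Hence
\[
\P(v\in X_j\setminus X_{j-1})\le\sum_{s\ge j}\big(2\Delta^2\epsilon^{1/113}\big)^s\le\theta^j
\]
as soon as $4\Delta^2\epsilon^{1/113}\le\theta$. \qed

\section{An automaton on rings of prime length}\label{appCA}

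We prove Lemma \ref{automaton}. Prime side lengths are used for a similar purpose in \cite{GI}, and periodic restarts in \cite{DLS}.

For suitable $\alpha$ and $b$ there is a deterministic one-tape Turing machine with the following behaviour when $L$ is the $n^\alpha$-th prime. On an input $w\in\{0,1\}^L$ with marked ends, it stays within these $L$ cells and halts within $L^b$ steps. It accepts some $w$ if and only if $n\in\Lcal$. The machine computes $n$ from $L$ and then runs the verifier for $\Lcal$ with the nondeterministic choices $w$. The alphabet $A$ will be a product of finitely many tracks.

\subsection{Forcing a single head}
Three tracks have the alphabet $\{0,1,\#\}$ and are shifted with velocities $0$, $+1$ and $-1$. We leave $g$ undefined if two adjacent symbols on one of these tracks do not form one of the pairs $01$, $10$, $1\#$, $\#0$. We also leave it undefined if a cell carries exactly two symbols $\#$.

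Suppose that a configuration can be iterated $L$ times, and let $U_0,U_+,U_-\subseteq\Z_L$ be the initial positions of $\#$ on the three tracks. These are proper subsets, and they are nonempty because $L$ is odd. Any two marks on different tracks meet within $L$ steps, and a third mark must then be present. Hence
\[
2U_0-U_+\subseteq U_-,\qquad2U_0-U_-\subseteq U_+,\qquad U_++U_-\subseteq2U_0,
\]
where $2U_0=\{2u:u\in U_0\}$. The first two inclusions give $|2U_0-U_+|=|U_+|$. If $U_0$ had two elements, $U_+$ would thus be invariant under a nonzero shift, which is impossible as $L$ is prime. So $U_0$ is a single point. By the third inclusion, so are $U_+$ and $U_-$. Conversely, if all three tracks read $\#0101\dots01$, these rules are never violated.

\subsection{Running the machine}
The resting mark cuts the ring into a tape of $L$ cells. The mark moving to the right serves as a head with a finite memory, which sweeps over the tape once every $L$ steps. Further tracks stay in place. They hold an input $w$ that is never changed, a work tape for the machine, one unused bit per cell, and $b$ digits of a counter. Each digit is a binary track, and its value in $\{0,\dots,L\}$ is its number of ones.

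The head alternates between two kinds of sweeps. In a reading sweep it starts with a blank memory, and records which digits equal $L$ and whether the machine has accepted. In the following writing sweep there are two cases.
\begin{itemize}
\item If some digit is less than $L$, the head increments the counter. It turns the first zero of the first such digit into a one and clears the preceding digits. It also performs one step of the machine, unless the machine has halted. On a work tape that holds no valid configuration it may act arbitrarily.
\item If all digits equal $L$, the head \emph{restarts}. Here $g$ is undefined unless the machine has accepted. If it has, the head clears the counter and writes the initial configuration for the input $w$ on the work tape.
\end{itemize}
All this is a local rule of radius one. Restarts occur every $\tau=2L(L+1)^b$ steps, and between two of them the machine has time for $(L+1)^b-1\ge L^b$ steps.

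Suppose that a configuration can be iterated $3\tau$ times. A reading sweep begins within $2L$ steps, and two restarts are completed within $2\tau$ further steps. The second one is possible only if the machine accepts $w$, so $n\in\Lcal$. This proves (b). If $n\in\Lcal$, take an accepted $w$. The configuration just after a restart recurs after $\tau$ steps, for each of the $2^L$ choices of the unused bits. This proves (a). \qed

\begin{thebibliography}{99}

\bibitem{Baxter} R.~J. Baxter. \emph{Exactly Solved Models in Statistical Mechanics}. Academic Press, 1982.

\bibitem{BG} C.~H. Bennett and G.~Grinstein. Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. \emph{Phys. Rev. Lett.} 55 (1985).

\bibitem{BS} P.~Berman and J.~Simon. Investigations of fault-tolerant networks of computers. \emph{Proc. 20th ACM STOC}, 1988.

\bibitem{BR1} N.~Bhatnagar and D.~Randall. Torpid mixing of simulated tempering on the Potts model. \emph{Proc. 15th ACM-SIAM SODA}, 2004.

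\bibitem{BR2} N.~Bhatnagar and D.~Randall. Simulated tempering and swapping on mean-field models. arXiv:1508.04521.

\bibitem{CBB} E.~Crosson, D.~Bacon and K.~R. Brown. Making classical ground state spin computing fault-tolerant. arXiv:1006.4388.

\bibitem{DS} P.~Diaconis and D.~Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1 (1991).

\bibitem{DLS} B.~Durand, L.~A. Levin and A.~Shen. Complex tilings. arXiv:cs/0107008.

\bibitem{EKLV} M.~Ebbers, H.~Kn\"opfel, M.~L\"owe and F.~Vermet. Mixing times for the Swapping Algorithm on the Blume--Emery--Griffiths model. arXiv:1206.4162.

\bibitem{EL} M.~Ebbers and M.~L\"owe. Torpid mixing of the swapping chain on some simple spin glass models. \emph{Markov Process. Related Fields} 15 (2009).

\bibitem{FV} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

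\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. \emph{Comm. Math. Phys.} 84 (1982).

\bibitem{Gthick} P.~G\'acs. A Toom rule that increases the thickness of sets. \emph{J. Stat. Phys.} 59 (1990).

\bibitem{Gacs} P.~G\'acs. A new version of Toom's proof. arXiv:2105.05968.

\bibitem{GR} P.~G\'acs and J.~Reif. A simple three-dimensional real-time reliable cellular array. \emph{J. Comput. System Sci.} 36 (1988).

\bibitem{Geyer} C.~J. Geyer. Markov chain Monte Carlo maximum likelihood. \emph{Computing Science and Statistics: Proc. 23rd Symposium on the Interface}, 1991.

\bibitem{GiR} D.~Gillman and D.~Randall. Slow convergence of Ising and spin glass models with well-separated frustrated vertices. arXiv:2605.25323.

\bibitem{GKLM} S.~Goldstein, R.~Kuik, J.~L. Lebowitz and C.~Maes. From PCA's to equilibrium systems and back. \emph{Comm. Math. Phys.} 125 (1989).

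\bibitem{GI} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419.

\bibitem{Grif} R.~B. Griffiths. First-order phase transitions in spin-one Ising systems. \emph{Physica} 33 (1967).

\bibitem{HGL} Y.~Hong, J.~Guo and A.~Lucas. Quantum memory at nonzero temperature in a thermodynamically trivial system. arXiv:2403.10599.

\bibitem{Hout} R.~M.~F. Houtappel. Order-disorder in hexagonal lattices. \emph{Physica} 16 (1950).

\bibitem{JS} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM J. Comput.} 18 (1989).

\bibitem{LMS} J.~L. Lebowitz, C.~Maes and E.~R. Speer. Statistical mechanics of probabilistic cellular automata. \emph{J. Stat. Phys.} 59 (1990).

\bibitem{LS} H.~Lee and Z.~Shen. Improved bound for mixing time of parallel tempering. arXiv:2304.01303.

\bibitem{MZ} N.~Madras and Z.~Zheng. On the swapping algorithm. \emph{Random Structures Algorithms} 22 (2003).

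\bibitem{MP} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.} 19 (1992).

\bibitem{MT} J.~Mi\c{e}kisz and S.~Taati. Quasicrystalline Gibbs states in 4-dimensional lattice-gas models with finite-range interactions. arXiv:2512.24436.

\bibitem{NM} M.~E.~J. Newman and C.~Moore. Glassy dynamics and aging in an exactly solvable spin model. \emph{Phys. Rev. E} 60 (1999).

\bibitem{Potts} R.~B. Potts. Spontaneous magnetization of a triangular Ising lattice. \emph{Phys. Rev.} 88 (1952).

\bibitem{Rudzis} P.~Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

\bibitem{Toom} A.~L. Toom. Stable and attractive trajectories in multicomponent systems. In \emph{Multicomponent Random Systems}, Dekker, 1980.

\bibitem{WSH1} D.~B. Woodard, S.~C. Schmidler and M.~Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.} 19 (2009).

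\bibitem{WSH2} D.~B. Woodard, S.~C. Schmidler and M.~Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14 (2009).

\end{thebibliography}

\end{document}
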